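# The Price of Passive Memory in Bounded-Precision Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chung and Siegelmann proved that a recurrent neural network (RNN) with $\mathcal O(\lceil F/p\rceil)$ saturated-linear neurons of precision $p$ can simulate a Turing Machine with $F$ tape cells, using three network steps per machine step. We ask how many of the neurons must saturate, that is, leave the linear part of the activation function. We study simulations that, like theirs, encode the state and the tape in separate neurons. If stored values stay in place, then at constant delay $\Omega(F/p)$ neurons must saturate, whatever the weights. If stored values may circulate, then $\mathcal O(\lceil(\log F)/p\rceil)$ saturating neurons suffice, with two steps per machine step and a network of the same order of size. This is optimal when pre-activations are bounded by $2^{\mathcal O(p)}$, however many linear neurons are added. Under the same bound, we show that the optimum at any delay $2\le d\le 2^p$ is $\Theta(\lceil(\log F)/(dp)\rceil)$.

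## 1 Introduction

A neural network that runs an algorithm has to store data and make decisions. Linear neurons can store data, but decisions need nonlinearity. With unbounded precision, a constant number of nonlinear neurons is enough to simulate a Turing Machine [2]. Chung and Siegelmann [1] gave two ways of bounding the precision. The first attaches *growing memory modules*, which are stacks of passive neurons, to a small RNN. The second implements these modules inside the RNN, for a tape of $F$ cells, and surrounds each storage neuron with nonlinear gates. Here we determine how many nonlinear neurons are needed. Throughout, as in [1], the state of the machine and its tape are encoded in separate neurons.

The answer depends on whether stored values move. Let $k$ be the number of neurons that saturate, $p$ the precision, and $d$ the delay, meaning the number of network steps per machine step. If moving the head one cell and back restores every memory neuron, as it does in [1], then $kdp=\Omega(F)$ for arbitrary real weights (Theorem 1). Without this requirement, $kdp=\Omega(\log F)$ is still necessary when pre-activations are bounded by $2^{\mathcal O(p)}$ (Theorem 2). Conversely, $kdp\ge C\log F$ is sufficient for any $k\ge C$ and $d,p\ge2$, where $C$ depends only on the machine (Theorem 3). At constant precision and delay, keeping the memory passive therefore costs exponentially more nonlinear neurons than letting it move.

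Both kinds of memory occur in models of biological working memory, where an item is either held by persistent activity or passed along a chain of neurons [5]. In machine learning, almost-linear RNNs [3] treat the number of nonlinear units as a design parameter, and Brenner and Koppe [4] found experimentally that very few suffice for several memory tasks. Our results give the order of growth of this number for the task of maintaining a Turing tape.

The construction uses the hierarchy of blocks of doubling size due to Hennie and Stearns [6] and Pippenger and Fischer [7]. Optical buffers have been built from logarithmically many switched delay lines [8, 9], and Li and Wang [10] use geometrically spaced delays to simulate Turing Machines with transformers. The bound $k=\mathcal O(\log F)$ alone is an adaptation of these ideas. The new step divides it by $dp$: a constant number of gates serves many levels of the hierarchy, with only a constant loss of bandwidth. For comparison, the general method of Magen, Joshi and Vardi [11] uses $\mathcal O(s^2)$ steps to run $s$ gates on one neuron.

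The closest lower bound is that of Jacob, Larsen and Nielsen [13] for oblivious stacks, which builds on the information-transfer method [12]. We borrow their binary tree over time and their comparison with a run that pops what was just pushed. Their proof charges each read to the last write of the same cell. This is not possible here, since a neuron can read a mixture of everything written so far and linear neurons do unlimited arithmetic at no cost. We use an entropy argument that applies to every linear memory.

Section 2 defines the model. Section 3 treats passive memory, and Section 4 treats arbitrary linear memory. Section 5 gives the matching construction, and Section 6 discusses what remains open. Full proofs are in the appendices.

## 2 Background and Notation

Let $\mathcal M$ be a deterministic one-tape Turing Machine with state set $Q$ and tape alphabet $\Gamma$. A *tape* $\tau$ of size $F\ge3$ consists of the contents of cells $1,\dots,F$ and the position of the head. We write $\mathcal P_{\mathcal M}(q,\tau)=(q',\tau')$ for one step of the machine, which is defined when the head stays within these cells. Logarithms are in base 2, and implied constants may depend on $\mathcal M$.

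An RNN with $n$ neurons is the map
$$\mathcal T_{W,\mathbf b}(\mathbf x)=\sigma(W\mathbf x+\mathbf b),\qquad \sigma(y)=\min(1,\max(0,y)),\tag{1}$$
where $W$ and $\mathbf b$ are real and $\sigma$ acts on each coordinate. The coordinates of $W\mathbf x+\mathbf b$ are the *pre-activations*.

**Definition 1.** *An RNN simulates $\mathcal M$ on $F$ cells with delay $d$ if its neurons can be divided into state neurons and memory neurons as follows. There is an injective encoding $\rho$ of $Q$ by values of the state neurons, and there are nonempty, pairwise disjoint sets $E(\tau)$ of values of the memory neurons. Whenever $\mathcal P_{\mathcal M}(q,\tau)=(q',\tau')$ and $\mathbf e\in E(\tau)$,*
$$\mathcal T^d_{W,\mathbf b}(\rho(q)\oplus\mathbf e)=\rho(q')\oplus\mathbf e'\quad\text{for some }\mathbf e'\in E(\tau').\tag{2}$$

Here $\oplus$ is concatenation, and the $d$ steps in (2) are called a *round*. The encodings in [1] have this form, with each $E(\tau)$ a single point. Some condition on the encoding is needed for a lower bound, since a network with one neuron per configuration is entirely linear.

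A neuron is *linear* if its pre-activation lies in $[0,1]$ at every step of every round, and *saturating* otherwise. A simulation has *resolution* $D$ if all neuron values in all rounds lie in $\{0,1/D,\dots,1\}$. It has *range* $R$ if all pre-activations in all rounds lie in $[-R,R]$. Both $D$ and $R$ are positive integers.

Precision $p$ in a fixed base, as defined in [1], implies resolution $2^{\mathcal O(p)}$. Conversely, resolution $4^p$ implies precision $p$ in every base at least 4. The network in Theorem 3 of [1] has $\mathcal O(\lceil F/p\rceil)$ neurons, delay 3, resolution $2^{\mathcal O(p)}$ and range $\mathcal O(p)$.

Both lower bounds concern one machine $\mathcal M_0$, with symbols $0,1$ (0 is the blank) and four states:

- In state $\mathsf r_\beta$, where $\beta\in\{0,1\}$, it writes $\beta$, moves right and keeps its state.
- In state $\mathsf l_0$ or $\mathsf l_1$, it reads the scanned symbol $\beta$, leaves it unchanged, moves left and enters $\mathsf l_\beta$.

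The bounds extend to every machine that contains these transitions. Since (2) holds for every $q$, we may run rounds in any chosen sequence of states by resetting the state neurons between rounds.

## 3 Bounded-Precision RNNs with Passive Memory

We first measure how far a memory is from being passive. Take a simulation of $\mathcal M_0$, a tape $\tau$ whose head is not on the last cell, and $\mathbf e\in E(\tau)$. Run one round in state $\mathsf r_\beta$, where $\beta$ is the scanned symbol, and then one in state $\mathsf l_0$. The tape is again $\tau$. The *drift* of the simulation is the largest number of memory neurons, over all $\tau$ and $\mathbf e$, whose values now differ from those in $\mathbf e$. A simulation with drift 0 is *passive*.

*Example.* If each $E(\tau)$ is a single point, the simulation is passive. If no round alters more than $c$ memory neurons, the drift is at most $2c$.

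**Theorem 1.** *Suppose an $n$-neuron RNN with arbitrary real weights simulates $\mathcal M_0$ on $F$ cells with delay $d$, resolution $D$, drift $a$ and $k$ saturating neurons. Then*
$$F-3\le\log\binom na+(a+4kd+18)\log(D+1).\tag{3}$$

*Proof.* In outline, a round applies a fixed linear map $A$ to the memory and adds a correction from a subspace of dimension $\mathcal O(kd)$. In a passive memory, these corrections must be able to undo $A^2$. This confines the memory vectors reachable in an even number of rounds to a subspace of dimension $\mathcal O(kd)$, which contains few points of resolution $D$. Appendix A gives the full argument, including nonzero drift. □

Every simulation of $\mathcal M_0$ also has $k\ge1$. To see this, take two memory vectors whose heads scan different symbols in cell 2. If rounds were affine, the difference between the two outcomes would not depend on the starting state. But the resulting states agree when starting from $\mathsf r_0$ and differ when starting from $\mathsf l_0$. Using this and $\binom na\le(en/a)^a$, we obtain:

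**Corollary 1.1.** *At resolution $2^{\mathcal O(p)}$, every passive simulation of $\mathcal M_0$ has $kd=\Omega(F/p)$. At the same resolution, every simulation of $\mathcal M_0$ with $\mathcal O(\lceil F/p\rceil)$ neurons has $a+kd=\Omega(F/p)$.*

Thus, in a network with the size, precision and delay of Theorem 3 of [1], a constant fraction of the neurons must saturate or drift.

## 4 Bounded-Precision RNNs with Arbitrary Linear Memory

We now allow any drift. The linear neurons may form delay lines, integrators, oscillators or any dense linear system.

**Theorem 2.** *Suppose an RNN of any size simulates $\mathcal M_0$ on $F$ cells with delay $d$, resolution $D$, range $R$ and $k$ saturating neurons. Then*
$$(k+1)\,d\,\log(2RD+1)\ge\tfrac12\lfloor\log(F-1)\rfloor-1.\tag{4}$$

*Proof.* In outline, let the head write random bits while moving right, and record the rounded pre-activations of the saturating neurons and of one state neuron. By linearity, any $\ell$ rounds of this record determine what those neurons would have done had the head turned left instead. They therefore reveal the $\ell-1$ bits written just before. Adjacent intervals of the record thus share information at each of about $\log F$ time scales, and these contributions add up. Appendix B gives the full argument. □

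The proof does not need the number of linear neurons to be finite. If the weights into each neuron are absolutely summable, then finitely many saturating neurons automatically have a finite range. Reading Definition 1 for an unbounded tape and letting $F$ grow in the proof gives:

**Corollary 2.1.** *Consider an RNN with countably many neurons and absolutely summable weights into each neuron. If it simulates $\mathcal M_0$ on an unbounded tape with fixed delay and resolution, then infinitely many of its neurons saturate.*

By Theorem 2 of [1], a finite RNN with two growing memory modules simulates $\mathcal M_0$ with delay 3. No linear memory of the above kind can replace the modules at any constant delay.

## 5 Bounded-Precision RNNs with Circulating Memory

We store the two halves of the tape in stacks and pack $p$ bits into a *word*, which is the value of one neuron. Level $j$ of a stack holds a constant number of blocks of $2^j$ words, each circulating in a loop of linear neurons. One step of a loop is called a *frame*. Giving each level its own gates would use about $\log F$ saturating neurons.

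However, a level handles only a constant number of words for every $p$ machine steps, which take $dp$ network steps. One group of gates therefore has time to serve about $dp$ levels. The difficulty is that the levels need different delays while the weights are fixed. A gate connected to several delays receives the sum of all of them.

The solution uses four delay lines, each tapped at all the required powers of two. In frame $t$, level $j$ writes only to line $\lfloor t/2^{j-1}\rfloor \bmod 4$, and it reads the line whose number differs from this by 2. Every tap except the one at $2^j$ then finds a zero.

*Example.* Level 2 writes to line 0 in frames congruent to 0 or 1 modulo 8, and reads that line in frames congruent to 4 or 5. From a frame congruent to 4, the taps at $2,4,8,16,\dots$ reach the residues $2,0,4,4,\dots$. Only the tap at 4 reaches a frame in which the level wrote to this line.

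**Theorem 3.** *For every Turing Machine $\mathcal M$ there is a constant $C$ with the following property. Let $p,d\ge2$ and $k\ge C$ be integers with*
$$kdp\ge C\log F.\tag{5}$$
*Then some RNN with $\mathcal O(\lceil F/p\rceil)$ neurons, at most $k$ of them saturating, simulates $\mathcal M$ on $F$ cells with delay at most $d$, resolution $4^p$ and range $\mathcal O(dp)$.*

The construction is given in Appendix C. Taking $p=\lceil\log F\rceil$ gives delay 2 with a constant number of saturating neurons. The network of constant size in Theorem 1 of [1] needs precision of order $F$ for the same tape.

Combining the three theorems with $k\ge1$ and the passive construction of [1], a version of which is recalled at the end of Appendix C, we obtain:

**Corollary 3.1.** *Fix a sufficiently large constant $c$, and let $p\ge2$ and $2\le d\le2^p$. Among simulations of $\mathcal M_0$ on $F$ cells with delay at most $d$, and with resolution and range at most $2^{cp}$, the least number of saturating neurons is*
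$$\Theta\left(\left\lceil\frac{\log F}{dp}\right\rceil\right).\tag{6}$$
*For constant $d$, the least number among the passive ones is $\Theta(\lceil F/p\rceil)$.*

## 6 Discussion and Conclusion

The bounded-tape network of Chung and Siegelmann has the optimal order of saturating neurons among passive simulations. Letting the stored values circulate replaces $F$ by $\log F$ in this count, and no linear memory does better when the range is $2^{\mathcal O(p)}$. The saving is in nonlinear neurons rather than total work, since the delay lines copy their contents at every step.

Both lower bounds rely on the separate encoding of state and tape. Theorem 1 allows arbitrary weights, but Theorem 2 gives only a constant bound once the range is polynomial in $F$. We do not know whether such a range permits $k$, $d$ and $p$ to be constant together. Also, when $d>2^p$, the range used in Theorem 3 leaves a factor of $\mathcal O((\log d)/p)$ between the upper and lower bounds.

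## A Proof of Theorem 1

*1. The effect of a round.* Let $S$ be the set of saturating neurons, and let $\mathbb R^S$ be the space of vectors supported on $S$. Every step of a round has the form $\mathbf x\mapsto W\mathbf x+\mathbf b+\boldsymbol\xi$ with $\boldsymbol\xi\in\mathbb R^S$. A round from $\rho(q)\oplus\mathbf e$ therefore ends in
$$W^d(\mathbf 0\oplus\mathbf e)+\Big[W^d(\rho(q)\oplus\mathbf 0)+\sum_{i=0}^{d-1}W^i\mathbf b\Big]+\sum_{i=0}^{d-1}W^i\mathbb R^S.$$
The bracket takes at most four values, and the last sum is a subspace of dimension at most $kd$. Projecting onto the memory neurons gives a matrix $A$ and a subspace $U$ with $\dim U\le kd+4$ such that every round $\mathbf e\mapsto\mathbf e'$ satisfies $\mathbf e'-A\mathbf e\in U$.

Fix a memory vector $\mathbf e_0$ for the blank tape with the head on cell 1. Put $V=U+AU+\operatorname{span}(\mathbf e_0)$, so that $\dim V\le2kd+9$. Any two consecutive rounds $\mathbf e\mapsto\mathbf e'\mapsto\mathbf e''$ satisfy
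$$\mathbf e''-A^2\mathbf e\in V.\tag{7}$$

*2. The reachable space.* Let $K=\sum_{i\ge0}A^{2i}V$. By (7), $K$ contains every vector reached from $\mathbf e_0$ in an even number of rounds. Let $\Phi:K\to K$ be the restriction of $A^2-I$. For $\mathbf v\in V$ we have $A^{2i}\mathbf v-\mathbf v\in\Phi K$ by telescoping, so $K=\Phi K+V$. Hence, as in the controllability test of Hautus [14],
$$\dim\ker\Phi=\dim K-\dim\Phi K\le\dim V.\tag{8}$$

*3. Counting.* Let $N$ be the largest even number not exceeding $F-2$, so $N\ge F-3$. Run $N$ rounds from $\mathbf e_0$, choosing $\mathsf r_0$ or $\mathsf r_1$ in each. This gives $2^N$ distinct tapes and hence $2^N$ distinct vectors $\mathbf e\in K$. The head is then on cell $N+1<F$.

Apply to each such $\mathbf e$ the two rounds in the definition of drift. Then $\mathbf e''-\mathbf e\in\mathbb R^Z$ for some set $Z$ of $a$ memory neurons, and (7) gives $\Phi\mathbf e\in V+\mathbb R^Z$. By (8), the subspace $\Phi^{-1}(V+\mathbb R^Z)$ has dimension at most
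$$a+2\dim V\le a+4kd+18.$$
A subspace of dimension $r$ projects injectively onto some $r$ coordinates, so it contains at most $(D+1)^r$ vectors of resolution $D$. There are at most $\binom na$ choices of $Z$. Therefore
$$2^{F-3}\le\binom na(D+1)^{a+4kd+18}.\qquad\square$$

## B Proof of Theorem 2

Choose a state neuron on which $\rho(\mathsf l_0)$ and $\rho(\mathsf l_1)$ differ. Call this neuron and all saturating neurons *ports*. There are at most $k+1$ ports.

*1. The forward run.* Put $m=\lfloor\log(F-1)\rfloor$ and $N=2^m$. Let $\beta_1,\dots,\beta_N$ be independent uniform bits. Start from a fixed memory vector for the blank tape with the head on cell 1, and run round $t$ in state $\mathsf r_{\beta_t}$.

Let $O_t$ consist of $\beta_t$ and the integers $\lfloor Dy\rfloor$ for all pre-activations $y$ of ports during round $t$. Its Shannon entropy satisfies
$$H(O_t)\le1+(k+1)d\log(2RD+1).\tag{9}$$

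*2. The backward run.* We claim that if $\ell\le u\le N-\ell$, then $O_{u+1},\dots,O_{u+\ell}$ determine $\beta_{u-\ell+2},\dots,\beta_u$.

Let $\mathbf e$ be the memory vector after $u$ forward rounds, when the head is on cell $u+1$. Compare the next $\ell$ forward rounds with the $\ell$ rounds that start from $\rho(\mathsf l_0)\oplus\mathbf e$. The latter keep the head on the tape because $\ell\le u$. Let $\boldsymbol\delta$ be the network state in this backward run minus the state in the forward run. We compute $\boldsymbol\delta$, and the values of the ports in both runs, step by step from $O_{u+1},\dots,O_{u+\ell}$.

Initially $\boldsymbol\delta=(\rho(\mathsf l_0)-\rho(\mathsf r_{\beta_{u+1}}))\oplus\mathbf 0$, which is known. Suppose that $\boldsymbol\delta$ is known before some step. The pre-activations in the two runs then differ by the known vector $W\boldsymbol\delta$.

- If neuron $i$ is not a port, it is linear in both runs, so its new difference is $(W\boldsymbol\delta)_i$.
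- If neuron $i$ is a port, its forward pre-activation lies in a known half-open interval of length $1/D$. So does its backward pre-activation, after a shift by $(W\boldsymbol\delta)_i$. Since $\sigma$ is 1-Lipschitz, the image of such an interval contains at most one multiple of $1/D$. Both new values are therefore determined.

Between forward rounds $t$ and $t+1$, the state neurons are reset from $\rho(\mathsf r_{\beta_t})$ to $\rho(\mathsf r_{\beta_{t+1}})$. This changes $\boldsymbol\delta$ by a known vector, which completes the induction.

For $2\le i\le\ell$, backward round $i$ ends in state $\mathsf l_{\beta_{u+2-i}}$. The chosen state neuron reveals this bit, and the claim follows.

*3. Summing over time scales.* Divide $O_1,\dots,O_N$ into consecutive blocks of length $2^j$. Let $\eta_j$ be the sum of the entropies of these blocks, divided by $N$.

Let $P$ and $P'$ be adjacent blocks of length $\ell=2^j$. By the claim, the string $Y$ of the last $\ell-1$ bits written during $P$ is a function of $P'$. It is also a function of $P$. Hence
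$$H(P,P')\le H(Y)+H(P\mid Y)+H(P'\mid Y)=H(P)+H(P')-(\ell-1).$$
Summing over the $N/2^{j+1}$ pairs gives $\eta_{j+1}\le\eta_j-\frac12+2^{-j-1}$. Thus $\eta_m\le\eta_0-m/2+1$. The whole record contains all $N$ bits, so $\eta_m\ge1$ and $\eta_0\ge m/2$. Comparing with (9) proves (4). □

## C Proof of Theorem 3

We describe the construction in terms of registers and then translate it into neurons.

### C.1 Switched Systems

A *switched system* has finitely many *registers* $v(s)\in[0,1]$, indexed by steps $s\in\mathbb Z$, some of which are Boolean. It also has finitely many *clocks*, which are fixed periodic Boolean sequences.

Each register has $\mathcal O(1)$ *selectors*. A selector is either a clock value at step $s$ or a past value $u(s-\Delta)$ of a Boolean register, with a fixed *lag* $\Delta\ge1$. If the selectors of $v$ have values $\mathbf c$, then
$$v(s)=\sigma(A_{v,\mathbf c}),\tag{10}$$
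where $A_{v,\mathbf c}$ is an affine function of past register values at fixed lags. In particular, a finite control, and the copying of a value chosen by that control, take $\mathcal O(1)$ registers and one step.

The *size* of the system is the sum of the number of registers, the largest lag at which each register is read, and the periods of the clocks. Its *gain* $G\ge1$ bounds the sum of the absolute values of the coefficients of each $A_{v,\mathbf c}$, including the constant term.

**Lemma 1.** *A switched system with $g$ registers, size $N$ and gain $G$ can be run by an RNN at two network steps per system step. The RNN has $\mathcal O(N)$ neurons, of which $\mathcal O(g)$ saturate, and range $\mathcal O(G)$. Every neuron value is 0, 1 or a register value.*

*Proof.* At network time $2s$, one neuron holds $v(s)$. If $v$ is read at lags above 1, a chain of copying neurons keeps its earlier values. Rings of copying neurons supply the clocks, as well as a bit $\pi$ that equals 1 at odd times. For every $v$ and $\mathbf c$, add a gate neuron that computes
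$$\sigma\big(A_{v,\mathbf c}-G\cdot\#\{\text{selectors that differ from }\mathbf c\}-G\pi\big).$$
The number of differing selectors is affine in their values, and $A_{v,\mathbf c}\le G$ always holds. So all gates are 0 at even times. At time $2s+1$, the selected gate holds $v(s+1)$ and the others hold 0. The neuron for $v$ takes the sum of its gates. Only gates can saturate. □

### C.2 Shared Delay Lines

**Lemma 2.** *Let $h\ge2$, let $J$ be a set of at most $h$ consecutive positive integers, and let $Z$ be a register. Five more registers and $\mathcal O(1)$ clocks, with size $\mathcal O(h2^{\max J})$ and gain at most $h$, provide a register $V$ such that*
$$V(th+j-2)=Z\big((t-2^j)h+j\big)\qquad(t\in\mathbb Z,\ j\in J).\tag{11}$$
*The new registers take only the value 0 and values of $Z$.*

*Proof.* An integer has at most one representation $th+j$ with $j\in J$. Put $\phi_j(t)=\lfloor t/2^{j-1}\rfloor\bmod4$. For $r\in\mathbb Z/4\mathbb Z$, define
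$$L_r(th+j+1)=\begin{cases}Z(th+j)&\text{if }\phi_j(t)=r,\\0&\text{otherwise,}\end{cases}\tag{12}$$
$$V(th+j-2)=\sum_{i\in J}L_{\phi_j(t)+2}\big((t-2^i)h+j+1\big).\tag{13}$$
All five registers are 0 at the remaining steps. The lags in (13) are $h2^i-3\ge1$, which do not depend on $t$ or $j$. The cases are selected by $\mathcal O(1)$ clocks of period $h2^{\max J+1}$.

Term $i$ of (13) equals $Z((t-2^i)h+j)$ if $\phi_j(t-2^i)=\phi_j(t)+2$, and equals 0 otherwise. There are three cases:

i. If $i<j$, then $2^i\le2^{j-1}$, so $\phi_j(t-2^i)$ is $\phi_j(t)$ or $\phi_j(t)-1$.

ii. If $i=j$, then $\phi_j(t-2^i)=\phi_j(t)-2=\phi_j(t)+2$.

iii. If $i>j$, then $2^i$ is a multiple of the period of $\phi_j$, so $\phi_j(t-2^i)=\phi_j(t)$.

Only the term $i=j$ remains, which proves (11). □

### C.3 Stacks

**Lemma 3.** *Let $p,h\ge2$ and $m\ge1$ satisfy $(h-1)2^{m+1}p\ge F$. There is a switched system that maintains a stack of at most $F$ bits. It receives push, pop and idle commands through selectors, with at most $p$ pushes and pops in any $h$ consecutive steps. After each step, a Boolean register holds the top bit, or 0 if the stack is empty. The system has $\mathcal O(\lceil m/h\rceil)$ registers, size $\mathcal O(h2^m)$ and gain $\mathcal O(p+h)$, and all its values are multiples of $4^{-p}$.*

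*Proof.* Regard the stack as resting on infinitely many zeros, and as empty and idle at all steps $s\le0$. Bits $\beta_1,\dots,\beta_i$, listed from the top, are encoded by $\sum_l\beta_l4^{-l}$. A *word* is the code of $p$ bits. *Frame* $t$ consists of steps $th+1,\dots,th+h$. Parts 1–3 describe the data structure, and Parts 4–6 implement its levels and store by registers.

*1. Front word.* A register $w$ encodes the top $i$ bits, where $1\le i\le p$, and a counter holds $i/2^{\lceil\log p\rceil}$. Initially $w=0$ and $i=1$. Three Boolean registers hold
$$\sigma(8w-1),\qquad\sigma(2-i),\qquad\sigma(i-p+1).$$
The first equals the top bit $\beta_1$, since $w\ge1/4$ if $\beta_1=1$ and $w<1/12$ otherwise. The other two indicate $i=1$ and $i=p$. The operations are as follows.

| Operation | New $w$ | New $i$ | Request to level 0 |
|---|---|---|---|
| push $\beta$, $i<p$ | $(w+\beta)/4$ | $i+1$ | none |
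| push $\beta$, $i=p$ | $\beta/4$ | $1$ | push the old $w$ |
| pop, $i>1$ | $4w-\beta_1$ | $i-1$ | none |
| pop, $i=1$ | the word popped | $p$ | pop a word |

In each case the new $w$ and $i$ are affine in the old registers, so the Boolean registers can be updated in the same step, with gain $\mathcal O(p)$.

Two successive requests of the same kind are at least $p$ bit operations apart. Within one frame, the requests therefore alternate between push and pop.

*2. Levels.* A *$j$-block* is a sequence of $2^j$ words, listed from the top. A *$j$-epoch* is a run of $2^j$ frames beginning at a multiple of $2^j$. Below the front word are levels $0,\dots,m$, followed by a *store* that acts as level $m+1$.

Level $j\le m$ has nine slots, each holding one $j$-block. Its finite control keeps an ordered list of occupied slots, which initially contains four zero blocks. Level 0 serves the requests of the front word. Level $j\ge1$ receives one command from level $j-1$ in each $j$-epoch. The block concerned is transmitted during that epoch, one word per frame, and is added to or removed from the top of the list.

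At the start of each $(j+1)$-epoch, level $j$ chooses its own command from the length $\nu$ of its list:

i. If $\nu\ge6$, it pushes its two bottom blocks, upper one first, as one $(j+1)$-block. It removes them from the list at the end of the epoch.

ii. If $\nu\le3$, it pops a $(j+1)$-block into two free slots. It appends the two halves to the bottom of the list at the end of the epoch.

iii. Otherwise it sends the idle command.

We claim that $2\le\nu\le7$ at the start of every such epoch. During the epoch, the requests from above keep the length between $\nu-2$ and $\nu+2$. For $j\ge1$ this is because there are at most two requests, and for $j=0$ it follows from the alternation in each of the two frames. Hence every pop finds a block, no request reaches a block that is being sent down, and at most nine slots are in use. In each of the three cases, the final length again lies between 2 and 7.

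The transfers preserve order. So if level $j+1$, together with everything below it, behaves as a stack of $(j+1)$-blocks, then level $j$ behaves as a stack of $j$-blocks. At the start of a $(j+1)$-epoch, the latter stack consists of the list of level $j$ followed by the former stack.

*3. Store.* Put $\ell=2^{m+1}$. The store holds $h$ blocks of $\ell$ words, initially zero. A pop adds a zero block at the bottom, and a push discards the bottom block.

As long as only zero blocks have been discarded, the store behaves as an infinite stack, and all levels are correct by downward induction. At the start of an $(m+1)$-epoch, the whole stack is then the concatenation of the front word, the lists and the store. The bottom block of the store lies beneath at least $(h-1)\ell p\ge F$ bits, so it is zero. By induction on epochs, no nonzero block is ever discarded.

*4. Registers for levels $1,\dots,m$.* Each slot writes one word per frame, with the $i$th word of its block written in the $i$th frame of a $j$-epoch. Let $X_j(t)$ consist of the nine words that level $j$ writes in frame $t$, together with its control state at the end of that frame. The control state includes the command to level $j+1$ for frame $t+1$ and the slots involved.

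A slot keeps its block by repeating the word it wrote $2^j$ frames earlier. Likewise, a word that level $j$ transmits in frame $t$ is a component of $X_j(t-2^j)$. Apart from the two boundaries, which are treated below, it follows that:

- Each word of $X_j(t)$ is a copy of a word of some $X_i(t-2^i)$ with $|i-j|\le1$.
- The choice of copies and the new control state are determined by the control states in $X_i(t-1)$ with $|i-j|\le1$, and by two bits. These bits say whether frame $t$ ends a $j$-epoch and which half of a $(j+1)$-epoch contains it.

This rule is the same for every $j$.

Divide $\{1,\dots,m\}$ into $\lceil m/h\rceil$ intervals $J$ of length at most $h$. Give each interval one vector $Z_J$ of $\mathcal O(1)$ registers, with
$$Z_J(th+j)=X_j(t)\qquad(j\in J)\tag{14}$$
and value 0 at the other steps. Thus deeper levels process each frame slightly later. Apply Lemma 2 to each word component of $Z_J$, obtaining $V_J$.

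At step $s=th+j$, the value $X_i(t-1)$ is available from a $Z$ register at lag $h+j-i\ge1$. The words of $X_i(t-2^i)$ are available from $V$ registers at lag $2+j-i\ge1$. These registers belong to $J$ or an adjacent interval. Clocks of period $h2^{\max J+1}$ supply the two bits above, mark the unused steps, and indicate whether $j$ is first or last in $J$. So (14) can be maintained by rules of the form (10).

*5. Registers for level 0.* Its nine slots are ordinary registers, so it serves each request in the step in which the request is made. Its command and outgoing word for frame $t$ are determined by its registers at step $th$, and level 1 reads them at step $th+1$. At that same step, level 0 copies any incoming word from $V_J(th-1)$, where $1\in J$. The component is selected by the control state in $X_1(t-1)$, which has lag $h$.

*6. Registers for the store.* A single word register $B$ suffices. For $0\le i<h$, at step $s=th+m+1+i$ it holds word $t\bmod\ell$ of block $i$, as the store will stand after the current command. Words and blocks are numbered from 0 at the top. Its rule is
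$$B(s)=\begin{cases}
B(s-h\ell)&\text{idle},\\
B(s-h\ell-1)&\text{push},\ i>0,\\
\text{the word sent by level }m&\text{push},\ i=0,\\
B(s-h\ell+1)&\text{pop},\ i<h-1,\\
0&\text{pop},\ i=h-1.
\end{cases}\tag{15}$$
Clocks of period $h$ indicate $i=0$ and $i=h-1$. The control state in $X_m(t-1)$ is copied into Boolean registers at step $th+m$ and held for $h$ steps. It gives the command and identifies the incoming word, which is a component of $V_J(th+m-2)$ for the interval $J$ containing $m$. The word popped in frame $t$ is $B((t-\ell)h+m+1)$, which level $m$ reads at lag $h\ell-1$.

*7. Cost.* Each interval $J$ uses $\mathcal O(1)$ registers and has size $\mathcal O(h2^{\max J})$. These sizes sum to $\mathcal O(h2^m)$. The front word, level 0 and the store add $\mathcal O(1)$ registers and size $\mathcal O(h2^m)$. The gain is $\mathcal O(p+h)$. Every value is Boolean, a code of at most $p$ bits, or a counter value, and hence a multiple of $4^{-p}$. □

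### C.4 The Simulation

*1. The machine.* Encode each tape symbol by a nonzero string of $\gamma=\lceil\log(|\Gamma|+1)\rceil$ bits. Keep the symbols strictly to the left of the head in $\gamma$ stacks from Lemma 3, and those strictly to the right in $\gamma$ more. Keep the state and the scanned symbol in Boolean registers that are read only at lag 1.

A transition pushes the written symbol on one side, pops the next scanned symbol from the other side, and updates the state. This takes one system step, with $\mathcal O(1)$ selectors. Using a clock, perform one transition every $d'=\lceil h/p\rceil$ steps and idle in between. Any $h$ consecutive steps then contain at most $p$ operations on each stack. Lemma 1 gives an RNN with rounds of $2d'$ steps.

*2. The encoding.* The state neurons are the neurons of the state registers. To define $E(\tau)$, drive the stacks from empty by arbitrary legal commands, one per round and never exceeding $F$ bits. Whenever the stacks represent the two sides of $\tau$ at the end of a round, set the scanned-symbol registers according to $\tau$, and include the resulting vector of memory neurons in $E(\tau)$.

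Each $E(\tau)$ is nonempty, since its symbols can be pushed. The sets are disjoint, since a memory vector determines the scanned symbol and the results of popping each side until the zero code appears. Finally, (2) holds for every $q$, because Lemma 3 allows arbitrary commands.

*3. The parameters.* The network has at most $c_1\lceil m/h\rceil$ saturating neurons, where $c_1$ depends only on $\mathcal M$. Take $C=18c_1$ and put
$$f=\lceil F/p\rceil,\qquad\mu=\lceil\log 2f\rceil,\qquad u=\lfloor k/c_1\rfloor,\qquad h=\max(2,\lceil\mu/u\rceil).$$
Let $m\ge1$ be least with $(h-1)2^{m+1}\ge f$. Then Lemma 3 applies. Since $m\le\mu$, we have $\lceil m/h\rceil\le u$, so at most $k$ neurons saturate.

If $m>1$, minimality gives $h2^m<2f$. If $m=1$, then $h2^m=\mathcal O(\mu)=\mathcal O(f)$. In both cases the network has $\mathcal O(f)$ neurons.

Next, $\mu\le3\log F$ and $u\ge k/(2c_1)$. So (5) gives
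$$\frac\mu u\le\frac{6c_1\log F}{k}\le\frac{dp}{3}\le p\lfloor d/2\rfloor.$$
As $p\ge2$, it follows that $h\le p\lfloor d/2\rfloor$. The delay $2\lceil h/p\rceil$ is therefore at most $d$, and the range is $\mathcal O(p+h)=\mathcal O(dp)$. The resolution is $4^p$. □

The passive upper bound in Corollary 3.1 is the construction of [1] in the present notation. Keep the front word, and replace everything below it by $\lceil F/p\rceil$ word registers that shift by one place at each request. All lags are 1 and no clocks are needed, so the memory vector at the end of a round depends only on the tape. Lemma 1 gives a passive simulation with delay 2, resolution $4^p$, range $\mathcal O(p)$ and $\mathcal O(\lceil F/p\rceil)$ neurons.

## D Notation Table

| Symbol | Description | Defined in |
|---|---|---|
| $F$ | Number of tape cells | Section 2 |
| $\mathcal M_0$ | The four-state machine used in the lower bounds | Section 2 |
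| $\rho(q)$, $E(\tau)$ | Encoding of a state, and set of encodings of a tape | Definition 1 |
| $d$ | Network steps per machine step | Definition 1 |
| $n$, $k$ | Number of neurons, and number of saturating neurons | Sections 1 and 2 |
| $p$, $D$, $R$ | Precision, resolution and range | Section 2 |
| $a$ | Drift | Section 3 |
| $h$, $m$ | Steps per frame, and number of circulating levels | Appendix C |
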